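# One Lattice per Relay Is First-Order Optimal for Identical Gaussian Relays with a Direct Link at High Relay Power

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far lattice Compress-and-Forward (CF) can be improved in the following network. A source reaches a destination over a direct link and through $K$ identical full-duplex relays that do not hear each other. All noises are independent and Gaussian. Let $s$ be the SNR at each relay and $P$ the relay power, in units of the destination noise. As $P\to\infty$ with everything else fixed, the capacity is

$$C(P)=C_\infty-\frac{Ks(1+s)}{2(1+Ks)}\cdot\frac1P+o\!\left(\frac1P\right)\quad\text{nats},$$

where $C_\infty$ is the broadcast cut. The converse holds for all codes. The constant is attained by relays that only scale and quantize on a common lattice, with a destination that decodes their sum. In contrast, noisy network coding leaves a gap of order at least $P^{-1/K}$, as does every scheme whose destination can recover the individual relay signals. We also show that for one relay, at every power, a single modulo-lattice operation with linear feedback achieves exactly the classic CF rate.

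## I. Introduction

Song and Devroye [1] showed that nested lattice codes achieve the Gaussian CF rate of Cover and El Gamal [2] on the three-node relay channel. Their relay uses four lattices: one nested pair for Wyner-Ziv coding and another for channel coding. They proposed extending the scheme to larger networks, either as a structured form of noisy network coding [3] or in combination with Compute-and-Forward [4]. We ask how many of these lattices are needed, and what the best extension to several relays can achieve.

**Lattices in relay networks.** Özgür and Diggavi [5] used lattice quantization and mapping to come within a constant gap of capacity in general Gaussian networks. Recovering only the sum of separately encoded observations goes back to Körner and Marton [6]. It was developed for lattices by Krithivasan and Pradhan [7] and by Nazer and Gastpar [4], [8], and both of our schemes rely on it. Our modulo relay is a recursive form of Kochman and Zamir's modulo-lattice modulation [9]. Other modulo relays appear in [10], without relay delay, and in [11], with bit pipes and correlated noise.

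**Parallel relays.** Without a direct link, our model is the parallel relay network of Schein and Gallager [12] (see also [13]). There, amplify-and-forward approaches the broadcast cut at speed $1/P$. With a direct link, the relays' delayed signals interfere with fresh source symbols. Using both paths fully then requires the destination to remove this interference.

**Converses beyond the cut-set bound.** For large $P$ the cut-set bound equals $C_\infty$, so it says nothing about the gap. Wu, Barnes and Özgür [14] proved that one relay with a finite bit pipe cannot reach the broadcast cut. Bai, Wu and Özgür [15] reproved this by optimal transport. El Gamal, Gohari and Nair [16] recovered that bound and improved the cut-set bound for the full-duplex channel. For a fast bit pipe, their upper bound and the CF rate approach the limit at the same speed but with different constants. We know of no earlier determination of the constant for $K\ge2$ relays sharing a channel with a direct link.

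**Contribution and paper organization.** Our main result is Theorem 4, the capacity expansion for identical relays stated in the abstract. Section II gives the model and the facts we cite. Section III proves a sharp high-resolution bound for the $(X+Z_1,X+Z_2)$ model of [1] when $X$ is an arbitrary codeword (Theorem 1). Section IV gives two schemes with one lattice per relay. The first recovers the rate of [1] when $K=1$ (Theorem 2), and the second attains the optimal constant for every $K$ (Theorem 3). Section V proves the matching converse. Its key step applies the entropy power inequality at two separate scales and gains a factor $K$ at each. Theorem 5 then bounds the standard schemes.

## II. Preliminaries on the network, lattices and entropy

**Channel model.** Logarithms are natural. The source sends $X$. Relay $k$ receives $Y_k$ and sends $X_k$, and the destination receives $Y$:

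$$Y_k=X+Z_k\quad(1\le k\le K),\qquad Y=X+\sum_{k=1}^K X_k+Z.$$

The noises are independent, white and Gaussian. Each $Z_k$ has variance $N$, and $Z$ has variance 1. Any network of identical relays with nonzero gains on these links can be scaled to this form.

Signals are vectors in $\mathbb R^n$. The $i$-th coordinate of $X_k$ is a function of the first $i-1$ coordinates of $Y_k$. The power constraints are $E\|X\|^2\le nP_0$ and $E\|X_k\|^2\le nP$. We write $C(P)$ for the capacity under vanishing average error probability, and set

$$s=P_0/N,\qquad S=P_0+Ks,\qquad C_\infty=\tfrac12\log(1+S).$$

The cut-set bound gives $C(P)\le C_\infty$.

**Lattices.** Let $Q_\Lambda$ be the nearest-point quantizer of a lattice $\Lambda$, and let $x\bmod\Lambda=x-Q_\Lambda(x)$. A sequence of lattices is *good* if it is both Rogers-good and Poltyrev-good. Such sequences exist [17]. Dithers are independent and uniform on the Voronoi region.

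Call a vector *nearly Gaussian* if it is a fixed finite linear combination of independent vectors, each either white Gaussian or uniform on the Voronoi region of a Rogers-good lattice. If its variance per dimension is $v$, its density is at most $e^{o(n)}$ times a white Gaussian density of variance $v+o(1)$ [18]. The following facts come from [17], [18].

- **(L1)** If $U$ is a fresh dither, $(x+U)\bmod\Lambda$ is uniform on the Voronoi region for every $x$.
- **(L2)** If $\Lambda$ is good with second moment $D$, and $W$ is nearly Gaussian with variance less than $D$, then $W\bmod\Lambda=W$ with probability tending to 1.
- **(L3)** If $R<\frac12\log(1+P_0/v)$, there is a dithered nested lattice code of rate $R$ whose transmitted vector $X$ is nearly Gaussian with variance $P_0$. It is reliably lattice-decoded from $X+W$ for any independent nearly Gaussian $W$ of variance $v$.

**Entropy and estimation.** Write

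$$\mathsf e(U|B)=\frac{e^{2h(U|B)/n}}{2\pi e},\qquad \mathsf v(U|B)=\frac1nE\|U-E[U|B]\|^2,$$

so that $\mathsf e\le\mathsf v$ for $U\in\mathbb R^n$. For a square-integrable $\Psi$, let $\Psi^{(t)}=t\Psi+V_t$, where $V$ is a fresh standard Brownian motion. We use three standard results.

- **Entropy power inequality (EPI).** If $U_1,\dots,U_K$ are independent given $B$, then
$$\mathsf e\Big(\sum_kU_k\Big|B\Big)\ge\sum_k\mathsf e(U_k|B)\ge K\prod_k\mathsf e(U_k|B)^{1/K}.$$
- **I-MMSE** [19]. We have $I(\Psi;\Psi^{(t)}|B)=\frac n2\int_0^t\mathsf v(\Psi|B,\Psi^{(r)})\,dr$, and the integrand is nonincreasing.
- **Innovations** [20]. The process $\Psi^{(t)}-\int_0^tE[\Psi|B,\Psi^{(r)}]\,dr$ is a standard Brownian motion independent of $B$.

## III. A lower bound for the $(X+Z_1,X+Z_2)$ model

**Problem statement.** Fix $\theta,b,P_0>0$. Let $X$ be any random vector with $E\|X\|^2\le nP_0$, and let

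$$A=X+Z_A/\sqrt\theta,\qquad T=bX+\sqrt b\,Z_T,$$

where $Z_A,Z_T$ are standard Gaussian vectors independent of each other and of $X$. Up to scaling, $T$ and $A$ are the source and side information of [1], but $X$ need not be Gaussian. A *description* of $T$ is any $F$ such that $(X,A)-T-F$ is a Markov chain. Put

$$m=\frac{P_0}{1+bP_0},\qquad q=m+\frac1\theta,\qquad m_*=\frac{m}{\theta q}=\frac{P_0}{1+(\theta+b)P_0},$$

$$C_*=\tfrac12\log\big(1+(\theta+b)P_0\big)=\tfrac12\log(1+bP_0)+\tfrac12\log(\theta q).$$

Always $I(X;A,F)\le nC_*$. We ask how accurate $F$ must be to come close to this value.

**Theorem 1.** *Suppose that $I(X;A,F)\ge n(C_*-\delta)$, where $\delta>0$. Then:*

*(a) $I(T;T^{(t)}|X,F)\le c\,n\delta t$ for all $t\ge1$.*

*(b) $\mathsf e(T|X,F)\le(2/m_*+o(1))\,\delta$ as $\delta\to0$.*

*The constant $c$ and the $o(1)$ term depend only on $\theta,b,P_0$, and not on $n$, $X$ or $F$.*

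The proof has four steps. Let $M=E[X|T]$, and note that $E\|X-M\|^2\le E\|X-mT\|^2\le nm$.

**A basic inequality.** Let $B$ be any description that includes $F$. We have

$$n(C_*-\delta)\le I(X;A,B)=I(X;T)-I(X;T|B)+h(A|B)-\tfrac n2\log(2\pi e/\theta).$$

Since $I(X;T)\le\frac n2\log(1+bP_0)$, this gives

$$I(X;T|B)\le n\delta+h(A|B)-\tfrac n2\log(2\pi eq).\tag{1}$$

The error $X-M$ is orthogonal to every function of $(T,B)$, so $\mathsf v(A|B)\le q+\mathsf v(M|B)$. Hence

$$\tfrac1nI(X;T|B)\le\delta+\frac{\mathsf v(M|B)}{2q}.\tag{2}$$

**Recoupling the side-information noise.** In the spirit of [15], we replace $Z_A$ by a Gaussian vector correlated with $T$. Let $\Psi$ be a square-integrable function of $T$. For $\lambda>0$, set

$$\tau=\frac{\lambda^2}{\theta q^2},\qquad\iota=\tfrac1nI(\Psi;\Psi^{(\tau)}|X,B).$$

Let $W$ be the value at time $\tau$ of the innovation process of $\Psi^{(t)}$ given $(X,B)$. Then $W\sim\mathcal N(0,\tau I)$ is independent of $(X,B)$. By I-MMSE, $E\langle W,\Psi\rangle=2n\iota$. By data processing, $I(W;T|X,B)\le n\iota$.

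Put $A'=X+W/\sqrt{\theta\tau}$. The pairs $(A',B)$ and $(A,B)$ have the same law, so

$$h(A|B)=h(A'|T,B)+I(A';T|B)\le h(A'|T,B)+I(X;T|B)+n\iota.$$

Insert this in (1) and cancel the finite term $I(X;T|B)$. For every function $\hat A$ of $(T,B)$ we obtain

$$0\le\delta+\iota+\frac{\frac1nE\|A'-\hat A\|^2-q}{2q}.$$

Take $\hat A=\lambda\Psi+f(B)$. Then $\frac1nE\|A'-\hat A\|^2=\frac1nE\|X-\hat A\|^2+\frac1\theta-4q\iota$, and therefore

$$\iota\le\delta+\frac{\frac1nE\|X-\hat A\|^2-m}{2q}.\tag{3}$$

First use (3) with $B=F$, once with $\hat A=mT$ and once with $\hat A=M$. Both choices give $\iota\le\delta$, each at a fixed value of $\tau$. Let $\Xi=(T,M)$. Concavity in $t$ and subadditivity over the two components give

$$I(\Xi;\Xi^{(t)}|X,F)\le c\,n\delta t\qquad(t\ge1).\tag{4}$$

This proves (a).

Next take $\Psi=M$, $\lambda=q/m$ and $\hat A=\lambda M+(1-\lambda)E[M|B]$. Here $\tau$ equals $\tau_1=1/(\theta m^2)$, and $\frac1nE\|X-\hat A\|^2\le m+(\lambda-1)^2\mathsf v(M|B)$. So (3) becomes

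$$\tfrac1nI(M;M^{(\tau_1)}|X,B)\le\delta+\frac{\mathsf v(M|B)}{2q\theta^2m^2}.\tag{5}$$

**Choosing the description.** We want a $B$ for which the left side of (5) is close to $\frac{\tau_1}2\mathsf v(M|B)$. Let $B_t=(F,\Xi^{(t)})$, and define

$$j(t)=\tfrac1nI(X;T|B_t),\qquad \Delta(t)=\mathsf v(\Xi|B_t)-\mathsf v(\Xi|X,B_t),\qquad w(t)=\mathsf v(M|X,B_t).$$

By I-MMSE, $j'=-\Delta/2$ almost everywhere. By (4), $\mathsf v(\Xi|X,B_t)\le2c\delta$ for $t\ge1$. Thus (2) gives $j\le c'\delta-j'/q$ for a constant $c'$, and so

$$j(t)\le c'\delta+C_*e^{-q(t-1)}.$$

Put $t_0=\delta^{-1/4}$, so that $j(t_0)=O(\delta)$. Since $w$ is nonincreasing,

$$\int_{t_0}^{2t_0}\big[\Delta(t)+w(t)-w(t+\tau_1)\big]\,dt\le2j(t_0)+\tau_1w(t_0)=O(\delta).$$

Choose $t\in[t_0,2t_0]$ at which the integrand is $O(\delta^{5/4})$, and let $B=B_t$. The left side of (5) is at least $\frac{\tau_1}2w(t+\tau_1)$. Also $w(t)\ge\mathsf v(M|B)-\Delta(t)$. So the left side of (5) is at least $\frac{\tau_1}2\mathsf v(M|B)-o(\delta)$, and rearranging gives

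$$\mathsf v(M|B)\le(2\theta qm+o(1))\,\delta=(2m^2/m_*+o(1))\,\delta.\tag{6}$$

For the same $B$, the bound on $\Delta(t)$ and (4) give

$$\mathsf v(T|B)=O(\delta),\qquad h(T|X,B)\ge h(T|X,F)-O(n\delta^{3/4}).\tag{7}$$

**From $M$ to $T$.** The map $T\mapsto M$ is the gradient of a smooth convex function, and its Jacobian is $\Sigma=\operatorname{Cov}(X|T)$. Let $\zeta$ be a uniformly chosen eigenvalue of $\Sigma$. Then $E\zeta\le m$, and

$$\tfrac12E\log(1+\theta\zeta)\ge\tfrac1nI(X;A|T)\ge\tfrac12\log(1+\theta m)-\delta.$$

So the gap between $\log(1+\theta\zeta)$ and its tangent at $m$ has mean at most $2\delta$. By strict concavity, $\zeta\to m$ in probability as $\delta\to0$, uniformly in $n$, $X$ and $F$.

Fix $\eta>0$. Since $\log(\zeta+\eta)\ge\log\eta$, we get $E\log(\zeta+\eta)\ge\log m$ for all small $\delta$. The map $T\mapsto M+\eta T$ is injective, with Jacobian $\Sigma+\eta I$. The change-of-variables formula now gives

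$$m\sqrt{\mathsf e(T|X,B)}\le\sqrt{\mathsf e(M+\eta T|X,B)}\le\sqrt{\mathsf v(M|B)}+\eta\sqrt{\mathsf v(T|B)}.$$

Substitute (6) and (7), let $\delta\to0$, and then let $\eta\to0$. This proves (b). ∎

**Remarks.** The constant in (b) is attained when $X$ is white Gaussian and $F$ is $T$ plus weak independent Gaussian noise. The theorem and its proof are unchanged if every quantity is conditioned on a time-sharing variable.

## IV. Lattice coding with one lattice per relay

In both schemes the source sends a fresh codeword $X(j)$ from (L3) in block $j$, and all relays use the same good lattice $\Lambda$. We let $n\to\infty$ and then let the number of blocks grow. We write $X_\Sigma=\sum_kX_k$.

Every channel input below is nearly Gaussian. We design for slightly smaller powers and let a node stay silent if a block would exceed its power limit. This has vanishing probability, and it allows the dithers to be fixed.

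### A. Relays that only reduce modulo a lattice

**Theorem 2.** *Suppose that $P'=P-(1-\frac1K)(1+P_0)>0$. Relays that each perform one modulo-lattice operation per block achieve every rate*

$$R<\tfrac12\log\Big(1+P_0+\frac{Ks\,P'}{P'+1+S}\Big).$$

For $K=1$ this is the rate of [1, Theorem 2]. In general it is the CF rate of a single relay that has all $K$ observations and power $P'$.

**Lattice codebook construction.** Let $\Lambda$ have second moment $P$. Write $\bar Y=\frac1K\sum_kY_k=X+\bar Z$, where $\bar Z$ has variance $\bar N=N/K$. Choose $\gamma$ with

$$0<\gamma\bar N<\frac{P'}{P'+1+S}.\tag{8}$$

Set

$$g=1+\gamma,\quad\kappa=\frac1{1-\gamma\bar N},\quad u=\gamma+gKP,\quad a=\sqrt{\frac{\kappa KP}{u}},$$

$$c=1+gP_0,\quad\sigma=1+P_0+KP,\quad\alpha=\frac{KP}\sigma.$$

The upper bound in (8) is equivalent to $\kappa\alpha c<P$. It suffices to create a channel from $X(j)$ whose noise variance is arbitrarily close to $1/g$.

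**Encoding.** Relay $k$ sends $X_k(1)=U_k(1)$ and then

$$X_k(j+1)=\Big(a\big(X_k(j)-\tfrac\gamma KY_k(j)\big)+U_k(j+1)\Big)\bmod\Lambda.$$

By (L1), the vectors $X_k(j)$ are uniform and mutually independent. They are also independent of all source signals and noises.

**Decoding.** Define

$$T(j)=X(j)+Z(j)+\gamma\bar Y(j),\qquad W(j)=a\big(Y(j)-T(j)\big)=a\big(X_\Sigma(j)-\gamma\bar Y(j)\big),$$

with $W(0)=0$. The vector $V(j)=X_\Sigma(j)-W(j-1)$ is congruent to $\sum_kU_k(j)$ modulo $\Lambda$. The destination therefore knows it modulo $\Lambda$, and we show by induction that it can recover it exactly.

Suppose the destination has a linear estimate $\hat W(j-1)$ formed from earlier blocks, with $\hat W(0)=0$. It predicts $V(j)$ by $\alpha Y(j)-\hat W(j-1)$. The prediction error is

$$\nu(j)=X_\Sigma(j)-\alpha Y(j)-\big(W(j-1)-\hat W(j-1)\big).$$

If its variance $d_j$ is less than $P$, then (L2) recovers $\nu(j)$, and hence $V(j)$.

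The vectors $Y(j)$ and $\nu(j)$ are uncorrelated. Per dimension, their covariances with $T(j)$ are $c$ and $-\alpha c$, and $T(j)$ has variance $gc-\gamma/\kappa$. Let $\hat T(j)$ be the best estimate of $T(j)$ by a scalar linear combination of these two vectors, and set $\hat W(j)=a(Y(j)-\hat T(j))$. Then

$$d_1=\alpha(1+P_0),\qquad d_{j+1}=\alpha(1+P_0)+a^2\Big(gc-\frac\gamma\kappa-\frac{c^2}\sigma-\frac{\alpha^2c^2}{d_j}\Big).$$

The right side increases with $d_j$. The identities $g\sigma-c=u$ and $\gamma\sigma+KPc=(1+P_0)u$ show that $\kappa\alpha c$ is a fixed point. Since $d_1\le\kappa\alpha c$, every $d_j$ is at most $\kappa\alpha c<P$, and the induction goes through.

The destination now knows the following vectors, which contain no source term:

$$E(j)=\frac{V(j+1)}a-\gamma Y(j)=\frac{X_\Sigma(j+1)}a-gX_\Sigma(j)+\gamma\big(\bar Z(j)-Z(j)\big).$$

Let $r=KP/(au)$, so that $r^2=KP/(\kappa u)<1$. Collecting terms gives

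$$Y(j)+\frac1g\sum_{i\ge0}r^iE(j+i)=X(j)+\frac{Z(j)+\gamma\bar Z(j)}g+\frac\gamma g\sum_{i\ge1}r^i\Big(\bar Z-Z+\frac{X_\Sigma}{KP}\Big)(j+i).$$

We have $r^2/(1-r^2)=1/\big(\kappa\gamma(\bar N+1+\frac1{KP})\big)$. The noise on the right therefore has variance $(1+\gamma^2\bar N+\gamma/\kappa)/g^2=1/g$.

Truncate the sum on the left after sufficiently many terms, and send dummy messages in that many final blocks. The noise is then nearly Gaussian, with variance arbitrarily close to $1/g$, and (L3) applies. ∎

### B. Relays that only quantize

**Theorem 3.** *Let $0<D<P$ and $\Gamma=Ks\dfrac{P-D}{P+sD}$. Suppose that $D>1+\dfrac{P_0}{1+\Gamma}$. Relays that each perform one lattice quantization per block achieve every rate $R<\frac12\log(1+P_0+\Gamma)$.*

**Lattice codebook construction.** Let $\Lambda$ have second moment $D$, and let $\beta^2=(P-D)/(P_0+N)$.

**Encoding.** The relays are silent in the first block, and the source is silent in the last. Relay $k$ sends

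$$X_k(j+1)=Q_\Lambda\big(\beta Y_k(j)+U_k(j)\big)-U_k(j)=\beta Y_k(j)-E_k(j).$$

By (L1), the errors $E_k(j)$ are uniform, mutually independent, and independent of all source signals and noises. Each relay thus has power $P$. The vector

$$\hat Y(j)=\frac{X_\Sigma(j+1)}{K\beta}$$

is $X(j)$ plus independent noise of variance $N/K+D/(K\beta^2)=P_0/\Gamma$.

**Decoding.** The destination decodes backwards, as in [21]. Suppose it knows $\hat Y(j)$, where $j\ge2$, and let $\alpha=\Gamma/(1+\Gamma)$. Then

$$Y(j)-\alpha\hat Y(j)+\sum_kU_k(j-1)\ \in\ \Lambda+\big(X(j)+Z(j)-\alpha\hat Y(j)\big).$$

The bracket is nearly Gaussian with variance $1+P_0/(1+\Gamma)<D$. By (L2), the destination recovers the lattice point. This gives $X_\Sigma(j)$, and hence both $X(j)+Z(j)$ and $\hat Y(j-1)$. The induction starts in the last block, where the only disturbance is $Z$, of variance $1<D$.

Finally, the destination averages $X(j)+Z(j)$ and $\hat Y(j)$ with weights proportional to $1$ and $\Gamma/P_0$. The resulting SNR is $P_0+\Gamma$, and (L3) applies. ∎

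**Remarks.** The relay in Theorem 3 keeps only the additive-noise quantizer of [1]. Its decoder is the Wyner-Ziv decoder of [1] with the roles exchanged. The relays' report serves as side information, and the destination reconstructs its own direct observation.

For $P_0=N=1$, $K=4$ and $P=100$, the broadcast cut is $1.292$ bits. Theorem 3 with $D=1.21$ gives $1.281$ bits. Noisy network coding with Gaussian inputs and a common Gaussian test channel gives at most $1.115$ bits.

## V. Optimality of lattice relaying

**Theorem 4.** *For every fixed $K\ge1$ and $P_0,N>0$,*

$$\lim_{P\to\infty}P\,\big(C_\infty-C(P)\big)=\frac{Ks(1+s)}{2(1+Ks)}.$$

**Achievability.** Fix $D>1+P_0/(1+Ks)=(1+S)/(1+Ks)$. Theorem 3 applies for all large $P$, and $Ks-\Gamma=Ks(1+s)D/(P+sD)$. Hence

$$\limsup_{P\to\infty}P\,(C_\infty-C(P))\le\frac{Ks(1+s)D}{2(1+S)}.$$

Now let $D$ decrease to $(1+S)/(1+Ks)$.

**Splitting the direct link.** For the converse, let $\delta=C_\infty-C(P)+P^{-2}$, so that $0<\delta=O(1/P)$. By Fano's inequality, there is a code with $I(X;Y)\ge n(C_\infty-\delta)$. All asymptotic terms below refer to $P\to\infty$ and are uniform in $n$ and in the code.

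Fix $\theta\in(0,1)$ and put $\mu=(1-\theta)/K$. Write $Z=W_0+W_1+\dots+W_K$ with independent Gaussian terms, where $W_0$ has variance $\theta$ and the others have variance $\mu$. Define

$$A=X+W_0/\theta,\qquad F_k=\mu X+W_k+X_k,$$

$$T_k=\mu X+W_k+Y_k/N,\qquad G_k=F_k-T_k=X_k-Y_k/N.$$

Let $T=\sum_kT_k$, $G=\sum_kG_k$ and $Y'=\sum_kF_k=G+T$. Then $Y=\theta A+Y'$. Given $X$, the triples $(F_k,T_k,G_k)$ are independent.

The pair $(A,T)$ is as in Section III, with $b=K(\mu+1/N)$. Thus $C_*=C_\infty$ and $m_*=P_0/(1+S)$. Moreover, $T$ is a sufficient statistic for $X$ from the observations $(\mu X+W_k,Y_k)_{k\le K}$. So both $(F_1,\dots,F_K)$ and $Y'$ are descriptions of $T$, and both satisfy the hypothesis of Theorem 1.

**The cost of causality.** Fix the value of $X$. Each coordinate of $X_k$ depends only on earlier coordinates of $Z_k$. The map $Z_k/N\mapsto G_k$ is therefore a triangular bijection that preserves Lebesgue measure. Composing it with two shears shows that $(W_k,Z_k/N)\mapsto(T_k,F_k)$ is also a measure-preserving bijection. Hence

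$$\mathsf e(F_k|X)\,\mathsf e(T_k|X,F_k)=\mu/N.$$

Let $\mathsf E$ be the geometric mean of the numbers $\mathsf e(F_k|X)$. The EPI gives $\mathsf e(T|X,F_1,\dots,F_K)\ge(1-\theta)/(N\mathsf E)$. By Theorem 1(b),

$$\delta\ge(1-o(1))\,\frac{(1-\theta)s}{2(1+S)\,\mathsf E}.\tag{9}$$

In particular, $\mathsf E$ is at least a constant times $P$. It remains to bound $\mathsf E$ from above.

**Entropy growth at two scales.** We claim that

$$\mathsf e(Y|X)\ge\mathsf e(Y'|X)\ge(1-o(1))\,K^2\,\mathsf E.\tag{10}$$

The first inequality holds because $W_0$ is independent of $(X,Y')$. The second is trivial for $K=1$, so let $K\ge2$. One use of the EPI would give only the factor $K$. The extra factor arises because $(X,Y')$ nearly determines $G$, which separates the fine structure of $Y'$ from its coarse structure.

With fresh standard Gaussian vectors $V,V_1,\dots,V_K$, define the nonincreasing functions

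$$\phi(t)=\frac1{nK}\sum_kI(G_k;G_k+\sqrt t\,V_k|X),\qquad\Phi(t)=\frac1nI(G;G+\sqrt t\,V|X).$$

They satisfy

$$\Phi(Kt)\ge\phi(t),\qquad\Phi(t)-\Phi(t')\ge\phi(t)-\phi(t')\quad(t<t').\tag{11}$$

The first inequality is the EPI. The second follows from I-MMSE, because revealing all $G_l$ with $l\ne k$ lowers the MMSE of $G$ to that of $G_k$.

*The fine scale.* Let $L=\lfloor\sqrt{\log P}\rfloor$. Since $G=Y'-T$, Theorem 1(a) with $F=Y'$ gives

$$\tfrac1nI(G;G+\sqrt t\,V|X,Y')=O(\delta K^L)=o(1)\qquad(K^{-L}\le t\le1).\tag{12}$$

By the chain rule,

$$\Phi(K^{-L})\le\tfrac1nI(G;Y'|X)+o(1)\le\Phi(1)+\tfrac1nI(G;Y'|X,G+V)+o(1).$$

The vector $Y'-(G+V)-bX$ has variance $b+1$, and $h(Y'|X,G)\ge h(W_1+\dots+W_K)$. So the last information term is at most $\frac12\log\frac{b+1}{1-\theta}$, and $\Phi(K^{-L})-\Phi(1)=O(1)$. Some $\varepsilon\in\{K^{-1},\dots,K^{-L}\}$ therefore satisfies

$$\Phi(\varepsilon)-\Phi(K\varepsilon)=O(1/L)=o(1).\tag{13}$$

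Put $J_k=G_k+\sqrt\varepsilon\,V_k$ and $H=\frac1{nK}\sum_kh(F_k|X,J_k)$. Data processing gives $I(F_k;J_k|X)\le I(G_k;J_k|X)$, and hence

$$\tfrac12\log(2\pi e\,\mathsf E)\le\phi(\varepsilon)+H.\tag{14}$$

*The coarse scale.* The vector $F_k-J_k=T_k-\sqrt\varepsilon\,V_k$ has bounded variance, so $H$ is bounded above. Since $\mathsf E$ is at least a constant times $P$, (14) gives $\phi(\varepsilon)\ge\frac12\log P-O(1)$. On the other hand, the power constraints give $\phi(P)=O(1)$.

The range $[\varepsilon,P]$ is covered by at most $\log P/\log K+L+1$ consecutive intervals $[\lambda,K\lambda]$ with $\lambda\ge\varepsilon$. On one of them,

$$\phi(\lambda)-\phi(K\lambda)\ge\tfrac12\log K-o(1).$$

Both parts of (11) now give

$$\Phi(\varepsilon)\ge\Phi(K\lambda)+\phi(\varepsilon)-\phi(K\lambda)\ge\phi(\varepsilon)+\tfrac12\log K-o(1).\tag{15}$$

*Combining the scales.* Let $J=(J_1,\dots,J_K)$. Then $h(Y'|X)=I(Y';J|X)+h(Y'|X,J)$. By (12), (13) and (15),

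$$\tfrac1nI(Y';J|X)\ge\tfrac1nI\Big(Y';\sum_kJ_k\Big|X\Big)=\Phi(K\varepsilon)-o(1)\ge\phi(\varepsilon)+\tfrac12\log K-o(1).$$

The $F_k$ are independent given $(X,J)$, so the EPI gives $\frac1nh(Y'|X,J)\ge H+\frac12\log K$. Adding these two bounds and using (14) proves (10).

**The limit on coherent combining.** We next show that

$$\mathsf e(Y)\le(1+o(1))\,KP\,\frac{1+Ks}{1+s}.\tag{16}$$

Define $\rho\in[0,1]$ by $\sum_kE\|E[X_k|X]\|^2=\rho\,nKP$. The vectors $X_k-E[X_k|X]$ are orthogonal to each other and to all functions of $X$. Their total energy is at most $(1-\rho)nKP$. By Cauchy–Schwarz,

$$\mathsf e(Y)\le\tfrac1nE\|Y\|^2\le KP\big(1+(K-1)\rho\big)+O(\sqrt P).$$

For a second bound we add noise to the output, a device used for the diamond channel in [22]. The vector $\tilde Y=Y+P^{1/4}V$ is a function of $Y_1,\dots,Y_K$ and $X+Z+P^{1/4}V$. Therefore

$$\mathsf e(Y)\le\mathsf e(\tilde Y|X)\,e^{2I(X;\tilde Y)/n}\le\big(KP(1-\rho)+1+\sqrt P\big)\Big(1+Ks+\frac{P_0}{1+\sqrt P}\Big).$$

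Together, the two bounds give

$$\frac{\mathsf e(Y)}{KP}\le\min\{1+(K-1)\rho,\ (1-\rho)(1+Ks)\}+o(1).$$

The minimum is largest at $\rho=s/(1+s)$, which proves (16).

**Completing the converse.** We have $\mathsf e(Y|X)=\mathsf e(Y)e^{-2I(X;Y)/n}\le\mathsf e(Y)e^{2\delta}/(1+S)$. By (10) and (16),

$$\mathsf E\le(1+o(1))\,\frac{P(1+Ks)}{K(1+s)(1+S)}.$$

Substituting in (9) gives

$$\liminf_{P\to\infty}P\delta\ge(1-\theta)\,\frac{Ks(1+s)}{2(1+Ks)}.$$

Letting $\theta\to0$ proves Theorem 4. ∎

**Remarks.** Inequality (15) is an analogue of the growth of discrete entropy under addition proved by Tao [23]. It is the cost of the carries when $K$ digital signals are added, but its proof does not assume that the relays are digital.

Merging the relays into one node cannot give Theorem 4. The merged node has SNR $Ks$ and power $K^2P$, so its constant is $s/(2K)$, which is too small by a factor of at least $K$.

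At fixed $s$, the constant does not depend on the strength of the direct link, provided the link is present. Without it, amplify-and-forward approaches the corresponding broadcast cut with a constant $K$ times smaller.

We finish by comparing Theorem 4 with the standard schemes. Call a sequence of codes *recoverable* if the relay inputs are discrete and $H(X_1,\dots,X_K|X,Y)=o(n)$. By Fano's inequality, this covers Decode-and-Forward and every CF scheme that decodes each relay's codeword, as [1] does.

**Theorem 5.** *Fix $K,P_0,N$. There is a $c>0$ such that the following hold for all large $P$.*

*(a) Every rate $R$ achieved by recoverable codes satisfies $C_\infty-R\ge cP^{-1/K}$. So does the noisy network coding rate of [3, Theorem 1], for any input distributions and test channels.*

*(b) Every rate achieved by linear relays $X_k=H_kY_k$, with strictly lower triangular matrices $H_k$, satisfies $C_\infty-R\ge c/\log P$.*

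**Proof of (a).** Use Theorem 1 with $A=X+Z$, $T=\sum_kY_k/N$ and $F=(F_1,\dots,F_K)$. Put $r_k=\frac1nI(Y_k;F_k|X)$.

For recoverable codes, take $F_k=X_k$. Then $I(X;A,F)\ge I(X;Y)$. As $n\to\infty$, conditional independence gives

$$\sum_kr_k=\tfrac1nH(X_1,\dots,X_K|X)=\tfrac1nI(X_1,\dots,X_K;Y|X)+o(1)\le\tfrac12\log(1+KP)+o(1).$$

For noisy network coding, take $n=1$ and $F_k=(X_k,\hat Y_k)$, where $\hat Y_k$ is the output of the test channel, and condition on the time-sharing variable. Two of its rate constraints give

$$R\le I(X;A,F),\qquad R\le\tfrac12\log(1+P_0+KP)-\sum_kr_k.$$

In both cases, the EPI gives $\mathsf e(T|X,F)\ge\frac KN\exp(-\frac2K\sum_kr_k)$. This is at least a constant times $P^{-1/K}$, and Theorem 1(b) proves the claim.

**Proof of (b).** Let $H=\sum_kH_k$, $\gamma=K/N$ and $D=\gamma I-H$. The output is $(I+H)X$ plus Gaussian noise with covariance at least $I+HH^{\mathsf T}/\gamma$. So $I(X;Y)$ is at most the water-filling capacity for the eigenvalues $x_i$ of

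$$(I+H)^{\mathsf T}(I+HH^{\mathsf T}/\gamma)^{-1}(I+H)=(1+\gamma)I-D(\gamma I+H^{\mathsf T}H)^{-1}D^{\mathsf T}.$$

The singular values $d_i$ of $D$ satisfy $\prod_id_i=\gamma^n$ and $\sum_id_i^2=O(nP)$. If a fraction $p$ of them are at least $\gamma/2$, Jensen's inequality gives

$$0\le-(1-p)\log2+\tfrac p2\log\big(O(P)/p\big).$$

Thus $p$ is at least a constant over $\log P$. Since $H^{\mathsf T}H\preceq2\gamma^2I+2D^{\mathsf T}D$, at least $pn$ of the $x_i$ lie below $1+\gamma$ by a fixed amount, and none exceeds it.

Finally, $I(X;Y)\le\sum_i\psi(x_i)$, where

$$\psi(x)=\max_{y\ge0}\Big[\tfrac12\log(1+xy)-\frac{1+\gamma}{2(1+S)}(y-P_0)\Big].$$

The function $\psi$ is nondecreasing. It equals $C_\infty$ at $x=1+\gamma$ and is strictly smaller below that point. The claim follows. ∎

## VI. Conclusion

One lattice at the relay suffices for the classic CF rate. For any fixed number of identical relays with a direct link, one lattice per relay attains capacity up to $o(1/P)$ as the relay power $P$ grows. When $K\ge2$, a structured scheme that only matches noisy network coding has a gap of larger order, while decoding the sum gives the optimal constant. The capacity at finite power, and the constant for unequal relays, are not determined here.
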